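# Polynomial-time Nash Equilibria for Repeated Two-player Partial-information Games with Observed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that finds an exact average-payoff Nash equilibrium of any repeated two-player game tree with perfect recall in which each player observes her own realized payoff. The players need not observe each other's moves or payoffs, and they cannot communicate. The algorithm solves three zero-sum games. With payoffs in $[0,1]$, no deviation gains more than $\tilde O(T^{2/3})$ over the first $T$ rounds, for every $T$ and independently of the size of the game. The same holds if both players can merely estimate their own payoffs, possibly at a cost. For this larger class, the exponent $2/3$ is optimal unless PPAD can be solved in randomized polynomial time. With the exponent $5/6$, it suffices that one player can estimate her payoffs.

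## 1 Problem Statement

A partial-information game is a game tree in which a player may have to move without knowing everything that has happened (Koller et al., 1996). Finding a Nash equilibrium of such a game is PPAD-hard, even for matrix games (Chen et al., 2009). For two players who see each other's actions, repetition removes this obstacle. Littman and Stone (2005) proved this for matrix games, and Munoz de Cote and Littman (2008) for stochastic games. The latter paper closes by proposing repeated partial-information games as a target. We solve that problem for players who observe their own payoffs.

Formally, the *stage game* is an explicitly given two-player tree with perfect recall, rational chance probabilities, and rational payoffs in $[0,1]$. Its encoding length is $N$. It is played afresh in each of infinitely many rounds. Each player remembers what she saw during a round and receives a private signal, determined by the leaf, when the round ends. The players have private coins, but no shared randomness and no communication outside the game.

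We call a way of playing one round a *plan*, and reserve *strategy* for the repeated game. Throughout, $\{i,j\}=\{1,2\}$. Player $i$'s expected payoff from a pair of plans is $u_i(x_1,x_2)$. Arguments are identified by their subscripts, so their order is immaterial.

Player $j$ *can audit* if, for each plan $x_j$, she has a way to play one round and then report a number in $[0,1]$ whose expectation is $u_j(x_i,x_j)$, whichever plan $x_i$ her opponent used. This procedure is supplied with the game and runs in expected polynomial time. **A player who observes her own payoff can audit**: she plays $x_j$ and reports what she received. In general, an audit may require different and costly behavior, such as paying to see the accounts.

For a strategy profile, let $\mathrm{Gain}(T)$ be the most that either player can add to her expected total payoff in the first $T$ rounds by changing strategy. Deviations may be adaptive and computationally unbounded. A player's *average payoff* is the lower limit of her expected payoff per round. If $\mathrm{Gain}(T)=o(T)$, the profile is an exact Nash equilibrium for average payoffs. A strategy is *efficient* if it chooses its moves in round $t$ in expected time polynomial in $N$ and $\log t$.

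The earlier algorithms find a mutually beneficial outcome and then threaten anyone who departs from it. Neither step carries over. Finding the best joint outcome in a tree with chance moves is NP-hard, even when the players have identical payoffs (Chu & Halpern, 2001). Also, a profitable deviation may leave no trace in the opponent's observations. Our algorithm chooses the behavior, and the evidence that will be collected about it, in a single zero-sum game.

**Theorem 1.** *Suppose both players can audit. In time polynomial in $N$, one can compute a profile of efficient strategies such that, for all $T\ge1$,*
$$\mathrm{Gain}(T)=O\big(T^{2/3}\log^{1/3}(2T)\big).$$
*The implied constant is absolute. The profile is an exact Nash equilibrium for average payoffs. For every discount factor $\delta<1$, it is also an $\epsilon$-approximate equilibrium for normalized discounted payoffs, with $\epsilon=O\big(((1-\delta)\log\frac{2}{1-\delta})^{1/3}\big)$.*

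The finite-horizon bound is essential. A statement about limits alone could be met by strategies that spend exponentially many rounds searching for a one-shot equilibrium.

At a slower rate, we can weaken the assumption or control the payoffs. A payoff pair is *individually rational* if it gives each player at least her minimax value.

**Theorem 2.** *In each of the following cases, one can compute in polynomial time a profile of efficient strategies with $\mathrm{Gain}(T)=O(T^{5/6}\log^{1/3}(2T))$, again with an absolute constant.*

*(a) At least one player can audit. The other may observe nothing.*

*(b) Both can audit, and the input includes two plan profiles $c,c'$ and a weight $\beta\in[0,1]$ such that $w=\beta u(c)+(1-\beta)u(c')$ is individually rational. In this case, each player $i$ receives an average payoff of at least $w_i$.*

Finally, some feedback is necessary, and the exponent in Theorem 1 cannot be improved for the class it covers. Say that an algorithm *achieves exponent $a$* on a class of games if, given a game and a horizon $T$, it outputs strategies with $\mathrm{Gain}(T)\le \mathrm{poly}(N)\,T^a$. The algorithm and its strategies may each take time $\mathrm{poly}(N,T)$.

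**Theorem 3.** *Unless PPAD can be solved in randomized polynomial time, no algorithm achieves*

*(i) an exponent below $2/3$ on games in which both players can audit;*

*(ii) an exponent below $1/2$ on games in which both observe their own payoffs; or*

*(iii) an exponent below $1$ on games without feedback.*

## 2 Background

We review the tools we need and the closest earlier results.

### 2.1 Plans and Minimax Values

We represent plans in sequence form (Koller et al., 1996; von Stengel, 1996). Player $i$'s plans form a polytope $X_i=\{x\ge0:M_ix=e_i\}$ with a description of polynomial size. The functions $u_1,u_2$ are bilinear, and we apply them to linear combinations of plans as well. Choosing randomly among plans is equivalent to playing their convex combination.

If a function on a product of two polytopes is affine in each argument, linear programming finds a saddle point in polynomial time. We write Saddle for a fixed deterministic routine that does so. Applied to $u_i$, it returns the minimax value $v_i$, a *defensive* plan $d_i$, and an *attack* plan $\alpha_j$. For all $x_i$ and $x_j$,
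$$u_i(d_i,x_j)\ \ge\ v_i\ \ge\ u_i(x_i,\alpha_j).$$

### 2.2 Tests

By rounding randomly, we may assume that an audit reports 0 or 1. A *test* for player $j$ is a point of
$$Z_j=\{\lambda a-(1-\lambda)b:\ a,b\in X_j,\ 0\le\lambda\le1\}.$$
This is the convex hull of $X_j$ and $-X_j$. It has a small linear description: $z=a'-b'$, where $a',b'\ge0$, $M_ja'=\lambda e_j$ and $M_jb'=(1-\lambda)e_j$.

To *run* the test $z$, the player audits $a$ with probability $\lambda$ and reports the result. Otherwise, she audits $b$ and reports the negative of the result. Against a plan $x_i$, the report lies in $[-1,1]$ and has expectation $u_j(x_i,z)$. For all plans $x_i,x_i'$, we have $|u_j(x_i,z)|\le1$ and $|u_j(x_i-x_i',z)|\le1$.

### 2.3 Other Solutions for Repeated Games

The closest economic result is that of Lehrer (1992), who characterizes the equilibrium payoffs of undiscounted matrix games with observed payoffs and deterministic signals. Two ideas come from that line of work: an undetectable deviation cannot change the opponent's payoff, and occasional random experiments can expose the other deviations. Statistical review of an opponent goes back to Radner (1985), and Rahman (2012) studies rare monitoring through linear duality. Sugaya (2022) proves a discounted folk theorem under private monitoring. These works concern existence and do not give polynomial-time algorithms for game trees. Capitaine et al. (2026) give explicit testing strategies when actions are public.

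Learning theory offers another route for matrix games. An optimal commitment, played against a no-swap-regret learner, is an approximate equilibrium under a nondegeneracy condition (Deng et al., 2019; see also Brown et al., 2023). Such learners exist with payoff feedback (Blum & Mansour, 2007). In trees with chance moves, however, optimal commitment is NP-hard (Letchford & Conitzer, 2010). Our auditing assumption is modeled on the condition for $T^{2/3}$ regret under partial monitoring (Cesa-Bianchi et al., 2006).

With three players, repeated games are PPAD-hard even when actions are observed (Borgs et al., 2010). Halpern et al. (2014) avoid that barrier using cryptography and computationally bounded players.

## 3 Algorithm Description

The algorithm first finds an agreement under which every profitable deviation shows up in a test. It then enforces the agreement statistically.

For $K\ge1$ and $\eta\ge0$, a *$(K,\eta)$-contract* consists of plans $p_1,p_2$ and tests $z_1,z_2$ such that, for each $i$ and every $x_i\in X_i$,
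$$u_i(x_i-p_i,\,p_j)\ \le\ K\,u_j(x_i-p_i,\,z_j)+\eta. \tag{1}$$
The left side is what player $i$ gains by deviating. The right side involves the resulting change in the opponent's expected report. A player who cannot audit must have $z_j=0$, which she runs by playing $p_j$ and reporting 0.

To find a contract, we solve an auxiliary zero-sum game in which each side chooses two plans. The maximizer chooses $(x_1,y_1)\in X_1\times X_1$, the minimizer chooses $(x_2,y_2)\in X_2\times X_2$, and the payoff is
$$F=u_1(x_1,x_2)-u_2(x_1,x_2)+u_2(x_1-d_1,\,y_2)-u_1(y_1,\,x_2-d_2). \tag{2}$$
This function is affine in each side's choice.

The first two terms form the familiar difference game (see, for example, Kalai & Kalai, 2013). At its saddle point, any deviation that helps a player helps the opponent at least as much, so the opponent can notice it. That saddle point may, however, leave a player below her minimax value. The last two terms are the new ingredient. They restore individual rationality while keeping deviations visible. Figure 1 gives the resulting algorithm.

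```
Define FolkAudit(game):
    // Defensive and attack plans
    Let (d_1, α_2, v_1) := Saddle(u_1)
    Let (d_2, α_1, v_2) := Saddle(u_2)
    // Behavior and tests, chosen together
    Let ((p_1, q_1), (p_2, q_2)) := Saddle(F)
    Let z_j := (p_j - q_j)/2 for j = 1, 2
    Return Enforce(1) and Enforce(2), with the
        contract (p_1, p_2, z_1, z_2) in every round
```
*Figure 1: The algorithm of Theorem 1.*

Figure 2 shows how a contract is enforced. Time is divided into growing epochs. Each player runs her test in a small random fraction of the rounds and keeps a score $S$. If the score passes a threshold, we say that her *alarm* sounds, and she attacks until the epoch ends.

```
Define Enforce(j):
    For k = 2, 3, ...:
        Let L := 8^k, θ := ceil((3k)^(1/3)) / 2^k, S := 0
        For each of the next L rounds, with contract (p, z):
            If S > 6 θ^2 L:
                Play α_j
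            Else, with probability 1 - θ:
                Play p_j
            Otherwise:
                Run the test z_j, obtaining the report r
                Let S := S + r - u_j(p_i, z_j)
```
*Figure 2: Player $j$'s strategy.*

For Theorem 2, the contract may vary with the round. A *schedule* for an epoch assigns a $(K,\eta)$-contract $(p^t,z^t)$ to each of its rounds, with the same $K$ and $\eta$ throughout. Write $w_i^t=u_i(p^t)$. The schedule is *safe* if, for each player $i$ and each interval $I$ of rounds in the epoch,
$$\sum_{t\in I}w_i^t\ \ge\ |I|\,(v_i-\eta)-1. \tag{3}$$

## 4 Algorithm Analysis

We first show that the auxiliary game yields a contract, and then that any safe schedule can be enforced.

### 4.1 The Contract

**Claim 1**: FolkAudit computes a $(2,0)$-contract with $u_i(p)\ge v_i$ for both players.

Exchanging the players negates $F$, so it is enough to consider $i=1$. We use two facts about the saddle point.

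1. The maximizer cannot improve by replacing $p_1$ with any $x_1$. By (2),
$$u_1(x_1-p_1,\,p_2)\ \le\ u_2(x_1-p_1,\,p_2-q_2). \tag{4}$$
Since $p_2-q_2=2z_2$, this is (1) with $K=2$ and $\eta=0$.

2. The minimizer cannot improve by replacing $q_2$ with $p_2$. Thus $u_2(p_1-d_1,q_2)\le u_2(p_1-d_1,p_2)$, or equivalently,
$$u_2(d_1-p_1,\,p_2-q_2)\le0.$$

Setting $x_1=d_1$ in (4) and applying the second fact gives $u_1(p)\ge u_1(d_1,p_2)\ge v_1$. ∎

### 4.2 Enforcement

Fix an epoch with a safe schedule, and number its rounds from 1. The parameters in Figure 2 satisfy
$$\theta\le\tfrac12,\qquad \theta^3L\ge3k\ge\ln L,\qquad \theta^2L\ge2,\qquad \theta L\ge3.$$
Let $h=6\theta^2L$ be the alarm threshold.

**Claim 2**: If both players follow Enforce, then for every $T\le L$, player $i$'s expected total payoff in the first $T$ rounds is within $2\theta L+2$ of $\sum_{t\le T}w_i^t$.

Consider a round that begins before either alarm has sounded, and condition on the past. Player $i$'s plan is $(1-\theta)p_i^t+\theta\hat x_i$, where $\hat x_i$ is her plan when running her test. The increment $\xi$ of player $j$'s score therefore satisfies
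$$|\xi|\le2,\qquad \mathbb E\,\xi=\theta^2u_j(\hat x_i-p_i^t,\,z_j^t)\le\theta^2,\qquad \mathbb E\,\xi^2\le4\theta.$$
Since $|\theta\xi|\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb E\,e^{\theta\xi}\le e^{5\theta^3}$.

It follows that $\exp(\theta S_t-5\theta^3t)$, stopped at the first alarm of either player, is a nonnegative supermartingale starting at 1. If player $j$'s alarm sounds at that time, its value is at least
$$\exp(\theta h-5\theta^3L)=\exp(\theta^3L)\ge L.$$
This has probability at most $1/L$, so the probability of any alarm is at most $2/L$.

In round $t$, except with probability $2\theta+2/L$, no alarm has sounded and neither player runs a test. On that event the expected payoff is $w_i^t$. Summing over the rounds proves the claim. ∎

**Claim 3**: Suppose player $j$ follows Enforce. For every strategy of player $i$ and every $T\le L$, player $i$'s expected total payoff in the first $T$ rounds is at most
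$$\sum_{t\le T}w_i^t+(7K+1)\theta L+\eta L+1.$$

Condition on everything that happened before round $t$, including both players' coins. Player $i$'s behavior in round $t$ is then described by a plan $x_i^t$, and it is independent of player $j$'s fresh coins. A plan includes all reactions to observations within the round, so this covers a deviator who recognizes an audit in progress. Put
$$\Delta_t=u_j(x_i^t-p_i^t,\,z_j^t).$$
Let $\tau$ be the number of rounds, among the first $T$, that begin with player $j$'s alarm off. The event $t\le\tau$ is determined before round $t$. Note three facts.

1. In a round $t\le\tau$, the score's conditional expected increment is $\theta\Delta_t$. After round $\tau$, the score is at most $h+2$. Hence
$$\mathbb E\sum_{t\le\tau}\Delta_t\ \le\ (h+2)/\theta\ \le\ 7\theta L.$$

2. In a round $t\le\tau$, player $i$'s conditional expected payoff is at most $u_i(x_i^t,p_j^t)+\theta$. By (1), this is at most $w_i^t+K\Delta_t+\eta+\theta$.

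3. In each later round, it is at most $v_i$. By (3),
$$(T-\tau)v_i\le\sum_{\tau<t\le T}w_i^t+(T-\tau)\eta+1.$$

Adding the bounds in facts 2 and 3, taking expectations, and applying fact 1 proves the claim. ∎

Combining Claims 2 and 3, the gain from deviating over any initial part of an epoch is at most
$$11K\theta L+\eta L. \tag{5}$$
The bound holds whatever happened in earlier epochs, because Enforce discards that history.

**Proof of Theorem 1.** By Claim 1, the constant schedule is safe with $K=2$ and $\eta=0$. If round $T$ lies in epoch $m$, then $8^m\le64T$, and (5) gives
$$\mathrm{Gain}(T)\ \le\ 22\sum_{k=2}^m\lceil(3k)^{1/3}\rceil\,4^k\ =\ O\big(T^{2/3}\log^{1/3}(2T)\big).$$
By Claim 2, the average payoffs converge to $u(p)$. The algorithm makes three calls to Saddle. Each strategy stores the contract, its attack plan, and a few counters of $O(\log t)$ bits, so it is efficient.

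The normalized discounted payoff is $1-\delta$ times the expected total payoff up to an independent geometric horizon with mean $1/(1-\delta)$. The function $T^{2/3}\log^{1/3}(2T)$ is concave on $T\geq 1$, being a weighted geometric mean of positive concave functions. Jensen's inequality gives the discounted bound. ∎

Under the average-payoff criterion, the threats are also credible. After any finite history, and whatever a player believes about it, the current epoch is negligible and the same bounds apply to all later epochs.

### 4.3 One Auditor and Target Payoffs

Both parts of Theorem 2 use one more zero-sum game. It lets a player improve on a reference profile while barely affecting the opponent.

**Claim 4**: Given a plan profile $c$, a player $i$ and $K\ge1$, one can compute in polynomial time a plan $p_i$ and a test $z_j$ such that

1. $u_i(x_i-p_i,\,c_j)\le K\,u_j(x_i-p_i,\,z_j)$ for all $x_i$;
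2. $u_i(p_i,c_j)\ge u_i(c)$;
3. $|u_j(p_i-c_i,\,x_j)|\le1/K$ for all $x_j$.

Let $(p_i,z_j)$ be a saddle point on $X_i\times Z_j$ of
$$H(x_i,z)=u_i(x_i,c_j)-K\,u_j(x_i-c_i,\,z),$$
with $x_i$ maximizing. Part 1 is the optimality of $p_i$. For every $z\in Z_j$,
$$H(p_i,z)\ge H(p_i,z_j)\ge H(c_i,z_j)=u_i(c).$$
Taking $z=0$ gives part 2. Taking $z=\pm x_j$ gives part 3, because payoffs lie in $[0,1]$. ∎

**Proof of Theorem 2.** In epoch $k$, put $K=2^{\lceil k/2\rceil}$ and $\eta=2/K$. We construct a safe schedule in each case.

(a) Say player 2 can audit. Let $c_1=d_1$, and let $c_2$ be a best response to $d_1$. Then $u_i(c)\ge v_i$ for both players. Apply Claim 4 to player 1, and set $p_2=c_2$ and $z_1=0$.

Parts 1 and 2 give (1) for player 1, together with $u_1(p)\ge v_1$. By part 3, the plan $c_2$ is within $2/K$ of a best response to $p_1$, and $u_2(p)\ge v_2-1/K$. So this is a $(K,\eta)$-contract, and using it in every round is safe.

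(b) Apply Claim 4 to both players, with reference profile $c$. Part 3, applied to player $j$, says that replacing $c_j$ by $p_j$ changes player $i$'s payoff from any plan by at most $1/K$. Parts 1 and 2 then show that $(p,z)$ is a $(K,\eta)$-contract with $u_i(p)\ge u_i(c)-1/K$.

Do the same for $c'$. Use the first contract in round $t$ if $\lfloor\beta t\rfloor>\lfloor\beta(t-1)\rfloor$, and the second otherwise. In any interval $I$, the number of uses of the first differs from $\beta|I|$ by less than 1. Therefore
$$\sum_{t\in I}w_i^t\ge|I|\,(w_i-1/K)-1.$$
As $w_i\ge v_i$, the schedule is safe. As $K\to\infty$, Claim 2 shows that player $i$'s average payoff is at least $w_i$.

In both cases, (5) is $O(k^{1/3}L^{5/6})$, and summing over epochs gives the stated bound. At the start of each epoch, the players solve the same linear programs, of size polynomial in the input and $k$, using the same deterministic routine. The strategies are therefore efficient. ∎

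Munoz de Cote and Littman (2008) seek the *egalitarian point*, a Pareto-efficient payoff pair maximizing $\min_i(w_i-v_i)$. Theorem 2(b) implements this point whenever both players can audit and plans achieving it can be found. For example, in a tree without chance moves, the feasible payoffs are the convex hull of the leaf payoffs. The egalitarian point is then a mixture of two leaves, so an equilibrium attaining it can be computed in polynomial time.

## 5 Lower Bounds

We use the theorem of Chen et al. (2009) that finding a $(1/n)$-approximate Nash equilibrium of an $n\times n$ game $(A_1,A_2)$ with entries in $[0,1]$ is PPAD-hard. The idea is to shrink such a game until the players cannot afford to learn what is happening in it.

In the stage game, each player $i$ simultaneously picks an action $a_i\in\{1,\dots,n\}$ and a fee $f_i\in\{0,1\}$. Chance then flips independent coins $b_i\in\{0,1\}$ with means $\frac12+\kappa A_i(a_1,a_2)$. Player $i$ is paid $(b_i+1-f_i)/2$, which has expectation
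$$\tfrac34+\tfrac\kappa2A_i(a_1,a_2)-\tfrac12f_i. \tag{6}$$

Let $\zeta=1/(32n)$ and $T=s^6$ for a positive integer $s$. There are three versions, one for each part of Theorem 3. Fees are available only in the first. The parameter $m$ is used only in the analysis.

| version | what player $i$ sees | $\kappa$ | $m$ | $\zeta\kappa T$ |
|---|---|---|---|---|
| (i) | $b_i$, if she pays the fee | $\zeta/(4s^2)$ | $s^4$ | $\zeta^2T^{2/3}/4$ |
| (ii) | $b_i$ | $\zeta/(2s^3)$ | $T$ | $\zeta^2T^{1/2}/2$ |
| (iii) | nothing | $1/2$ | $0$ | $\zeta T/2$ |

In version (i), a player audits a plan by sampling $(a_i,f_i)$ from it, playing $(a_i,1)$, and reporting $(b_i+1-f_i)/2$. In version (ii), she observes her payoff. In all three versions, $2\kappa\sqrt m\le\zeta$.

Given a strategy profile, run each strategy alone, answering every observation of a coin with an independent fair bit. Let $x_i^t$ be the resulting distribution of $a_i$ in round $t$. Let $R_i^t$ be the most that player $i$ can gain by deviating from $(x_1^t,x_2^t)$ in the one-shot game $(A_1,A_2)$.

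**Claim 5**: If $\mathrm{Gain}(T)\le\zeta\kappa T$, then $R_1^t+R_2^t\le16\zeta$ for some $t\le T$.

Let $B$ be the event that some player sees more than $m$ coins in the first $T$ rounds. We compare three experiments:

- the *real* game;
- a *fake* game, in which every coin shown is fair and independent;
- a *hybrid* game, in which each player's first $m$ coins are real and the rest are fair.

Distances below are total variation distances between transcripts of choices and coins shown.

1. Under the given profile, $\Pr_{\rm real}(B)\le\zeta$.

   In versions (ii) and (iii), $B$ is impossible. In version (i), never paying guarantees an expected total of $3T/4$. By (6), each player therefore pays at most $\kappa T+2\,\mathrm{Gain}(T)\le2\kappa T$ fees in expectation. Markov's inequality gives $\Pr_{\rm real}(B)\le4\kappa T/m=\zeta$.

2. Under any profile, the hybrid and fake experiments are within distance $\zeta$.

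   At most $2m$ real coins are shown, and each has relative entropy at most $4\kappa^2$ with respect to a fair coin. The chain rule and Pinsker's inequality bound the distance by $2\kappa\sqrt m$.

3. Under any profile, the real and hybrid experiments give $B$ the same probability, and their distance is at most that probability.

   They can be coupled to agree until a player is about to see her $(m+1)$st coin.

For the given profile, these facts show that the real and fake experiments are within distance $2\zeta$, and that $\Pr_{\rm fake}(B)\le2\zeta$. In the fake experiment the players act independently, so the actions in round $t$ have distribution $x_1^t\times x_2^t$.

Now let player $i$ deviate by never paying and, in each round $t$, playing a best response to $x_j^t$ in the game $(A_1,A_2)$. In the fake experiment, this does not affect player $j$, and player $i$ cannot cause $B$. So $B$ still has probability at most $2\zeta$ there. By fact 2, it has probability at most $3\zeta$ in the hybrid. By facts 2 and 3, the real and fake experiments under the deviation are within distance $4\zeta$.

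The deviator pays no fees, so (6) gives
$$\zeta\kappa T\ \ge\ \mathrm{Gain}(T)\ \ge\ \frac\kappa2\Big(\sum_{t\le T}R_i^t-6\zeta T\Big).$$
Thus $\sum_tR_i^t\le8\zeta T$ for each player, and the claim follows by averaging. ∎

**Proof of Theorem 3.** Suppose an algorithm achieves an exponent below the stated one. The stage game has size polynomial in $\log s$ and the encoding length of $(A_1,A_2)$. Taking $s$ to be a sufficiently large polynomial in that length therefore ensures $\mathrm{Gain}(T)\le\zeta\kappa T$.

Simulate the returned strategies on fair bits polynomially many times. With high probability, this estimates every $x_i^t$ to within $\zeta$ in $\ell_1$ distance, which changes each $R_i^t$ by at most $3\zeta$. By Claim 5, one of the $T$ estimated pairs is a $19\zeta$-approximate equilibrium of $(A_1,A_2)$. Since $19\zeta<1/n$, checking all $T$ pairs solves a PPAD-hard problem in randomized polynomial time. ∎

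## 6 An Example

A worker (player 1) and an employer (player 2) have the expected payoffs below. Realized payoffs are independent 0–1 coins with these means, and each player sees only her own.

| | trust | inspect |
|---|---|---|
| work | 1/2, 3/4 | 1/2, 1/2 |
| shirk | 1, 3/4 | 0, 1 |

The defensive plans are work and trust. They cannot be enforced as they stand, since shirking is invisible to an employer who always trusts.

Let $s,s'$ be the shirking probabilities in $x_1,y_1$, and let $r,r'$ be the inspection probabilities in $x_2,y_2$. Then (2) becomes
$$F=-\tfrac14+\tfrac12s+\tfrac14r-\tfrac32sr+\tfrac12sr'+s'r,$$
which has the saddle point $s=5/6$, $s'=1$, $r=1/3$, $r'=0$.

| solution | worker | employer |
|---|---|---|
| minimax values | 1/2 | 3/4 |
| one-shot Nash equilibrium | 1/2 | 3/4 |
| FolkAudit | 23/36 | 29/36 |
| Theorem 2(b), egalitarian target | 3/5 | 17/20 |

Under the FolkAudit contract, shirking with an extra probability $\epsilon$ gains the worker $\epsilon/6$. It also raises the employer's payoff, relative to pure trust, by $\epsilon/6$, and this difference is what she tests. A rule that punished only when her own payoff fell would miss the deviation.

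## 7 Future Work

For games in which both players can audit, Theorems 1 and 3 identify $2/3$ as the best exponent achievable in polynomial time, provided PPAD has no randomized polynomial-time algorithm. Under the same assumption, two gaps remain. When both players observe their payoffs for free, the best exponent lies between $1/2$ and $2/3$. When only one player is assumed able to audit, it lies between $2/3$ and $5/6$.

Our discounted equilibria are approximate, and our running times are measured against an explicit tree. Exact discounted equilibria for patient players, and compactly represented stage games with hidden state, are natural next targets.

## References

Blum, A., & Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8.

Borgs, C., Chayes, J., Immorlica, N., Kalai, A. T., Mirrokni, V., & Papadimitriou, C. (2010). The myth of the folk theorem. *Games and Economic Behavior*, 70.

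Brown, W., Schneider, J., & Vodrahalli, K. (2023). Is learning in games good for the learners? arXiv:2305.19496.

Capitaine, A., Scheid, A., Boursier, E., Durmus, A., & Jordan, M. I. (2026). Test-then-punish: A statistical approach to repeated games. arXiv:2603.05619.

Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31.

Chen, X., Deng, X., & Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56.

Chu, F., & Halpern, J. Y. (2001). On the NP-completeness of finding an optimal strategy in games with common payoffs. *International Journal of Game Theory*, 30.

Deng, Y., Schneider, J., & Sivan, B. (2019). Strategizing against no-regret learners. *NeurIPS*.

Halpern, J. Y., Pass, R., & Seeman, L. (2014). The truth behind the myth of the folk theorem. *ITCS*.

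Kalai, A., & Kalai, E. (2013). Cooperation in strategic games revisited. *Quarterly Journal of Economics*, 128.

Koller, D., Megiddo, N., & von Stengel, B. (1996). Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 14.

Lehrer, E. (1992). Two-player repeated games with nonobservable actions and observable payoffs. *Mathematics of Operations Research*, 17.

Letchford, J., & Conitzer, V. (2010). Computing optimal strategies to commit to in extensive-form games. *ACM Conference on Electronic Commerce*.

Littman, M. L., & Stone, P. (2005). A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 39.

Munoz de Cote, E., & Littman, M. L. (2008). A polynomial-time Nash equilibrium algorithm for repeated stochastic games. *UAI*.

Radner, R. (1985). Repeated principal-agent games with discounting. *Econometrica*, 53.

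Rahman, D. (2012). But who will monitor the monitor? *American Economic Review*, 102.

Sugaya, T. (2022). Folk theorem in repeated games with private monitoring. *Review of Economic Studies*, 89.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*, 14.
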